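# Attaining the Known-Covariance Minimax Risk, in Clipped Log-Determinant Loss, for Any Gaussian Regression Model with $o(n)$ Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regular parametric regression, the log-determinant cost makes it unnecessary to know the noise covariance. We prove a version of this principle for every class of square integrable regression functions, when the noise is Gaussian and there are $d=o(n)$ outputs. With $(1+o(1))n$ observations, one estimator works for all covariance matrices, whatever their conditioning. Its clipped log-determinant risk is at most $1+o(1)$ times the quadratic minimax risk for $n$ observations whose covariance is known and inflated by $1+o(1)$, plus a term smaller than any power of $n$. Neither the clipping nor the condition $d=o(n)$ can be removed. The estimator depends on the class and on the input law, and one step of its construction is not explicit. The main tool is an explicit randomized rule which chooses the weight matrix of an arbitrary learning algorithm without a complexity term.

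## 1 Introduction

We observe independent pairs $(Y_t,Z_t)\in\mathbb R^d\times\mathbb R^q$ with
$$Y_t=F(Z_t)+\varepsilon_t ,$$
where

- $Z_t$ has law $P$, and $F$ belongs to a subset $\mathcal F$ of $H=L^2(P;\mathbb R^d)$, for instance a set of multilayer perceptrons (MLP);
- $\varepsilon_t$ is independent of $Z_t$ and centered, with unknown invertible covariance $\Gamma_0$. It is Gaussian unless we say otherwise.

Write $\|f\|_\Gamma^2=\mathbb E\,f(Z)^T\Gamma^{-1}f(Z)$. The natural error of a function $g$ is $\|g-F\|^2_{\Gamma_0}$, and generalized least squares (GLS) needs $\Gamma_0$ to make it small. The cost of Box and Draper [1],
$$U_n(g)=\log\det\Gamma_n(g),\qquad \Gamma_n(g)=\frac1n\sum_{t=1}^n(Y_t-g(Z_t))(Y_t-g(Z_t))^T,$$
does not involve $\Gamma_0$. Rynkiewicz [13] showed that its minimizer has the same limit law as GLS for an MLP of known architecture, when $d$ and $\Gamma_0$ are fixed.

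Is knowledge of $\Gamma_0$ unnecessary in every regression model? The usual estimators do not answer this question. The cost $U_n$ equals $-\infty$ as soon as one linear combination of the outputs is interpolated. The two-step method of Zellner [18] needs a pilot fit whose error is small compared with the noise in every direction. When $\Gamma_0$ is ill-conditioned, such a fit may itself require $\Gamma_0$.

The answers we know concern particular models. Jain and Tewari [9] and Chen and Banerjee [4] study alternating estimation in linear models. Tan, Chiong and Moon [15] match GLS in linear systems with sparse $\Gamma_0^{-1}$. Zhou and Zhang [20] obtain oracle power in sparse models with fixed $d$ and well-conditioned covariances. The closest work is that of Solnon, Arlot and Bach [14] on multi-task kernel ridge regression. They estimate $\Gamma_0$ with a relative error of order $d\,\mathrm{cond}(\Gamma_0)^2\sqrt{\log n/n}$. They then select a regularization matrix from a family which has polynomial size or is jointly diagonalizable. For one output with unknown variance, see Yang [17] and Giraud [7].

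Here $\mathcal F$ and $P$ are arbitrary. Our benchmark is the minimax risk for known covariance,
$$r_n(\Gamma)=\inf_{\tilde g}\ \sup_{F\in\mathcal F}\ \mathbb E_{F,\Gamma}\|\tilde g-F\|_\Gamma^2 ,$$
where $\tilde g$ uses $n$ observations, may be randomized, and knows $\Gamma$ exactly. To define our loss, put $a=\Gamma_0^{-1/2}(F-g)(Z)$ and, for $M\ge1$, $a_M=a\min(1,\sqrt M/|a|)$. Set
$$\ell(g)=\log\det(I+\mathbb E\,aa^T),\qquad \ell_M(g)=\log\det(I+\mathbb E\,a_Ma_M^T).$$
Thus $\ell(g)$ is the limit of $U_n(g)-U_n(F)$, and $\ell_M(g)\le\ell(g)\le\|g-F\|^2_{\Gamma_0}$. If $x=\mathbb E\min(|a|^2,M)$, then
$$\log(1+x)\le \ell_M(g)\le x .\tag{1}$$
So $\ell_M$ is equivalent to the clipped quadratic error when this error is small.

Our main result is Theorem 3. Let $0<\eta\le1/20$ and $n\ge CM^3\eta^{-11}d$. Then there is an estimator $\hat g$, based on at most $(1+\eta)n$ observations, such that for all $F\in\mathcal F$ and all $\Gamma_0$,
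$$\mathbb E\,\ell_M(\hat g)\le(1+C\eta)\,r_n\big((1+\eta)\Gamma_0\big)+C\exp(-c\,\eta^{11}n/M^3).$$
Throughout, $c$ and $C$ denote positive universal constants. No smoothness, identifiability or entropy condition is imposed.

The proof has two parts. Theorem 1 takes any algorithm which needs a weight matrix, and chooses that matrix on a validation sample. The matrix has $d(d+1)/2$ entries and ranges over a non-compact set, yet a sample of size proportional to $d$ is enough. Lemma 6 then shows, by a minimax argument, that approximate knowledge of the covariance can replace exact knowledge. For fixed $d$, Theorem 2 extends the covariance estimate of Theorem 1 to noise with two moments and a bounded density.

We use the change of measure argument for exponential weights, as in Zhang [19], Catoni [3] and Dalalyan [5]. Reference measures which depend symmetrically on the data appear in [3]. Ours depends on the unobserved empirical covariance of the noise, and this is what removes the complexity term.

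## 2 The negative moments of $\det\Gamma_N(g)$

For $A\succeq0$ we have $\log\det(I+A)\le\operatorname{tr}A$. Moreover $\log\det(I+uA)\ge u\log\det(I+A)$ for $u\in[0,1]$, with the reverse inequality for $u\ge1$. We use these facts without comment. We also use
$$(1+x)^{-s}\le1-sx\big(1-\tfrac{s+1}2x\big),\qquad x\ge0,\ s>0.\tag{2}$$

### 2.1 Averaging over rotations of the noise

It is classical that $\det(X^TX)^{-(N-d-1)/2}$ is harmonic on $N\times d$ matrices of full rank (see Bru [2]). The next two lemmas give the quantitative form of this idea that we need.

**Lemma 1.** *Let $Q(x)=|y+Lx|^2$ be positive on $\mathbb R^m$, where $L$ is linear, $\|L\|\le1$ and $\operatorname{tr}L^TL\ge m-d+1$. Let $s>0$ and $0\le\theta\le1-(d+1+2s)/m$. If $u$ is uniform on the unit sphere and $b\ge0$, then*
$$\mathbb E\,Q(bu)^{-s}\le(Q(0)+\theta b^2)^{-s}.$$

**Proof.** We have $\Delta Q=2\operatorname{tr}L^TL$ and $|\nabla Q|^2\le4Q$. Hence
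$$\Delta(Q^{-s})=-sQ^{-s-1}\Delta Q+s(s+1)Q^{-s-2}|\nabla Q|^2\le-2sm\theta\,Q^{-s-1}.$$
Let $\phi(b)=\mathbb E\,Q(bu)^{-s}$, and let $\langle\cdot\rangle_b$ denote the mean over the ball of radius $b$. By the divergence theorem,
$$\phi'(b)=\tfrac bm\langle\Delta(Q^{-s})\rangle_b\le-2s\theta b\,\langle Q^{-s-1}\rangle_b .$$
So $\phi$ is non-increasing, and therefore $\langle Q^{-s}\rangle_b\ge\phi(b)$. Jensen's inequality gives $\phi'\le-2s\theta b\,\phi^{1+1/s}$, that is, $(\phi^{-1/s})'\ge2\theta b$. It remains to integrate. ∎

**Lemma 2.** *Let $E$ and $A$ be $N\times d$ matrices with $N\ge d$, let $K\succeq0$, and let $O$ be a uniformly distributed orthogonal $N\times N$ matrix. If $s>0$ and $\theta=1-\frac{d+1+2s}{N-d+1}\ge0$, then*
$$\mathbb E\det\big((OE+A)^T(OE+A)+K\big)^{-s}\le\det\big(E^TE+K+\theta A^TA\big)^{-s}.$$

**Proof.** By monotone convergence we may assume $K\succ0$. After a rotation of $\mathbb R^d$, we may assume $A^TA=\operatorname{diag}(b_j^2)$. The left side does not change if $OE+A$ is replaced by $E+O^TA$. The columns of $O^TA$ are $b_ju_j$, where $(u_1,\dots,u_d)$ is a uniform orthonormal frame. Put
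$$X_j=E+\sum_{i\le j}b_iu_ie_i^T,\qquad K_j=K+\theta\sum_{i>j}b_i^2e_ie_i^T,\qquad\Phi_j=\det(X_j^TX_j+K_j).$$
It suffices to prove $\mathbb E[\Phi_j^{-s}\mid u_1,\dots,u_{j-1}]\le\Phi_{j-1}^{-s}$.

Stack $X_{j-1}$ on top of $K_j^{1/2}$. Let $v$ be column $j$ of this matrix. Let $D$ be the Gram determinant of the other $d-1$ columns, and let $\mathsf P$ be the projection on their orthogonal complement. Viewing $\mathbb R^N$ as a subspace of $\mathbb R^{N+d}$, we have
$$\Phi_j=D\,|\mathsf P(v+b_ju_j)|^2,\qquad\Phi_{j-1}=D\,(|\mathsf Pv|^2+\theta b_j^2).$$
Conditionally, $u_j$ is uniform on the sphere of a subspace of dimension $m=N-j+1\ge N-d+1$. The restriction $L$ of $\mathsf P$ to this subspace is a contraction with $\operatorname{tr}L^TL\ge m-d+1$. The function $|\mathsf Pv+Lx|^2$ is positive because $K_j\succ0$. So Lemma 1 applies. ∎

### 2.2 Averaging over the inputs

**Lemma 3.** *Let $a_1,\dots,a_N$ be i.i.d. with $|a_t|^2\le M$ and $\mathbb E\,a_ta_t^T=\Sigma$. If $s>0$ and $\kappa=1-\frac{(s+1)M}{2N}\ge0$, then*
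$$\mathbb E\det\Big(I+\frac1N\sum_ta_ta_t^T\Big)^{-s}\le\det(I+\kappa\Sigma)^{-s}.$$

**Proof.** Fix $K\succeq I$, and apply (2) to $x=a_t^TK^{-1}a_t/N\le M/N$. This gives
$$\mathbb E\det(K+a_ta_t^T/N)^{-s}\le(\det K)^{-s}e^{-s\kappa\operatorname{tr}(K^{-1}\Sigma)/N}\le\det(K+\kappa\Sigma/N)^{-s}.$$
By independence, we can replace the terms $a_ta_t^T$ by $\kappa\Sigma$ one after the other. ∎

### 2.3 Noise with two moments

For non-Gaussian noise we use the following assumption.

**(H)** The dimension $d$ is fixed and $\varepsilon_t=B\xi_t$. The matrix $B$ is any invertible matrix. The $\xi_t$ have a fixed law, with mean zero, identity covariance and a bounded density.

The first step of the next proof is a standard small-ball argument (compare Mourtada [12]).

**Lemma 4.** *Assume (H) and let $\nu=\lfloor\sqrt N\rfloor$. There is a sequence $\omega_N\to0$, depending only on the law of $\xi_t$, with the following property. For $N$ large, all $K\succeq0$ and all deterministic $a_1,\dots,a_N$, the vectors $x_t=\xi_t+a_t$ satisfy*
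$$\mathbb E\det\Big(K+\frac1N\sum_tx_tx_t^T\Big)^{-\nu}\le e^{\nu\omega_N}\det(K+I)^{-\nu}.$$

**Proof.** Fix $\zeta\in(0,1/4)$ and put $m=\lceil\zeta N\rceil$. Let $\sigma$ be the smallest eigenvalue of $N^{-1}\sum_{t\le m}x_tx_t^T$. The constants $C_i$, $b$ and $T$ below depend only on $\zeta$ and on the law of $\xi_t$.

*The first $m$ vectors.* For a unit vector $v$ and $y,R>0$, we have $\mathbb P(|v^Tx_t|\le y)\le C_1yR^{d-1}+d/R^2$. With $\gamma=1/(d+1)$ and $R=y^{-\gamma}$, this is at most $C_2y^{2\gamma}$.

The smallest singular value of a $d\times d$ matrix is at least $d^{-1/2}$ times the smallest distance from a row to the span of the other rows. So, for a block of $d$ vectors $x_t$, its square is at most $y$ with probability at most $C_3y^\gamma$.

Take $J=\lfloor m/d\rfloor$ disjoint blocks. If $N\sigma\le Jy/2$, then this event occurs for at least half of the blocks, which has probability at most $(4C_3y^\gamma)^{J/2}$. Hence, for some $b>0$ and $N$ large, $\mathbb P(\sigma\le bu)\le u^{\gamma J/2}$ for all $u\le1$. Since $J/\nu\to\infty$, we get
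$$\mathbb E\max(1,b/\sigma)^{\nu d}\le2\quad\text{for $N$ large.}\tag{3}$$
Moreover,
$$K+\frac1N\sum_tx_tx_t^T\succeq\min(1,\sigma/b)\Big(K+bI+\frac1N\sum_{t>m}x_tx_t^T\Big),\tag{4}$$
and the two factors on the right are independent.

*The other vectors.* There is $T\ge2$ such that $\mathbb E\min(x_t^TQx_t,T)\ge1-\zeta$ for every $a_t$ and every $Q\succeq0$ of trace one. Indeed, if $a_t^TQa_t\ge9$, then $x_t^TQx_t\ge2$ on the event $\xi_t^TQ\xi_t\le2$, which has probability at least $1/2$. Otherwise $x_t^TQx_t$ has mean at least $1$ and is dominated by the integrable variable $(|\xi_t|+3)^2$.

Let $K'\succeq bI$. Take $Q=K'^{-1}/\operatorname{tr}K'^{-1}$ and $u=\operatorname{tr}K'^{-1}/N\le d/(bN)$. For $N$ large we have $(\nu+1)uT/2\le\zeta$. Then (2) gives
$$\mathbb E\det(K'+x_tx_t^T/N)^{-\nu}\le(\det K')^{-\nu}e^{-(1-\zeta)^2\nu u}\le\det\big(K'+(1-\zeta)^2I/N\big)^{-\nu}.$$
We apply this successively to all $t>m$. By (3) and (4), the expectation in the lemma is at most $2(1-2\zeta)^{-2d\nu}\det(K+I)^{-\nu}$ for $N$ large. Since $\zeta$ is arbitrary and $\nu\to\infty$, the result follows. ∎

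## 3 Properties of the estimator $(\hat\Gamma,\hat g)$

### 3.1 Definition

A *learner* receives a training sample and a matrix $\Gamma\succ0$. It returns a probability $\rho_\Gamma$ on $H$, in a jointly measurable way. For example, $\rho_\Gamma$ may be the law of an MLP trained by stochastic gradient descent on the GLS cost with weight $\Gamma^{-1}$. We fix a jointly measurable version of $(g,z)\mapsto g(z)$.

We compute $\Gamma_N(g)$ and $U_N(g)$ on an independent validation sample of size $N$. For $\lambda\ge0$ and an integer $\nu\ge d$, put
$$V(\Gamma,g)=\lambda U_N(g)+\nu\Big[\log\det(\Gamma_N(g)+\Gamma)-\tfrac12\log\det\Gamma\Big].$$
For a given $g$, the bracket is smallest at $\Gamma=\Gamma_N(g)$. Let $\mu(d\Gamma)=(\det\Gamma)^{-(d+1)/2}d\Gamma$. We draw $(\hat\Gamma,\hat g)$ from the probability
$$\Pi(d\Gamma,dg)\ \propto\ e^{-V(\Gamma,g)}\,\rho_\Gamma(dg)\,\mu(d\Gamma).\tag{5}$$
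In the settings below, the proofs show that the normalizing constant is almost surely finite.

We compare matrices through the distance
$$\delta(\Gamma,\Gamma')=\min\{u\ge0:\ e^{-u}\Gamma'\preceq\Gamma\preceq e^u\Gamma'\}.$$
When the learner is given a nearly correct matrix, its risk is measured by
$$R_\tau=\sup_{\delta(\Gamma,\Gamma_0)\le\tau}\mathbb E\int\ell\,d\rho_\Gamma ,\qquad R_{\tau,\lambda}=\sup_{\delta(\Gamma,\Gamma_0)\le\tau}\mathbb E\Big[-\frac1\lambda\log\int e^{-\lambda\ell}d\rho_\Gamma\Big]\quad(\lambda>0).$$
Jensen's inequality gives $R_{\tau,\lambda}\le R_\tau$. Nothing is assumed about the learner for other matrices.

For invertible $B$, the map $(y,g,\Gamma)\mapsto(By,Bg,B\Gamma B^T)$ adds a constant to $V$. It preserves $\mu$, $\delta$, $\ell$ and $\ell_M$. We may therefore assume $\Gamma_0=I$ in the proofs of this section.

For $S\succ0$, define the probability
$$\Pi_S(d\Gamma)\ \propto\ (\det\Gamma)^{\nu/2}\det(S+\Gamma)^{-\nu}\mu(d\Gamma).$$

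**Lemma 5.** *Let $0<\tau\le1$, $\tau^2\nu\ge1600\,d$ and $h=\tau^2\nu/6400$. Then $\Pi_S\{\delta(\Gamma,S)>\tau/2\}\le4e^{-2h}$.*

**Proof.** The singular values of a standard Gaussian $m\times d$ matrix, $m\ge d$, lie within $\sqrt d+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$ [6, Theorem II.13]. Take $u=\tau\sqrt m/40$. A standard Wishart matrix $W$ with $m\ge\nu$ degrees of freedom then satisfies
$$\mathbb P\big(\delta(W/m,I)>\tau/4\big)\le2e^{-\tau^2m/3200}.\tag{6}$$
Let $W_1,W_2$ be two independent such matrices, with $m=\nu$. Integration over $W_2$ shows that $B=W_2^{-1/2}W_1W_2^{-1/2}$ has density proportional to $(\det B)^{(\nu-d-1)/2}\det(I+B)^{-\nu}$. So $\Pi_S$ is the law of $S^{1/2}BS^{1/2}$. The distance from this matrix to $S$ is $\delta(W_1,W_2)$, and (6) concludes the proof. ∎

### 3.2 Gaussian noise

**Theorem 1.** *Let the noise be Gaussian. Let $0<\tau\le\eta\le1/20$ and $M\ge1$, and take $\lambda=\eta N/M$ and $\nu=\lfloor\eta\lambda\rfloor$ in (5). If $\tau^2\nu\ge Cd$, then for every learner and all $P$, $F$ and $\Gamma_0$,*
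$$\mathbb E\,\ell_M(\hat g)\le(1+C\eta)\,R_{\tau,\lambda}+Ce^{-c\tau^2\nu},$$
$$\mathbb P\big(\delta(\hat\Gamma,\Gamma_0)>\tau\big)\le\frac{C}{\eta\tau^2}\,R_{\tau,\lambda}+Ce^{-c\tau^2\nu}.$$

**Proof.** Let $S=N^{-1}\sum_t\varepsilon_t\varepsilon_t^T$ be the empirical covariance of the validation noise. Let $\mathbb E'$ denote expectation given $S$ and the training sample. For $K\succeq0$, put
$$X_K(g)=\log\det(\Gamma_N(g)+K)-\log\det(S+K).$$
For a function $f(\Gamma,g)\ge0$, put
$$\mathcal I(f)=\iint e^{f-\lambda X_0(g)-\nu X_\Gamma(g)}\rho_\Gamma(dg)\,\Pi_S(d\Gamma).$$
The probability (5) has density $e^{-\lambda X_0-\nu X_\Gamma}/\mathcal I(0)$ with respect to $\rho_\Gamma(dg)\Pi_S(d\Gamma)$. By Jensen's inequality,
$$\int f\,d\Pi\le\log\mathcal I(f)-\log\mathcal I(0).\tag{7}$$
Let $G=\{\Gamma:\delta(\Gamma,I)\le\tau\}$, and let $\mathcal A$ be the event $\delta(S,I)\le\tau/2$. On $\mathcal A$, Lemma 5 gives $\Pi_S(G^c)\le4e^{-2h}$. We take $C$ large enough that $h\ge2$.

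*Upper bound for $\mathcal I(f)$.* Fix $g$. Let $E$ and $A$ be the matrices with rows $\varepsilon_t^T/\sqrt N$ and $(F-g)(Z_t)^T/\sqrt N$. Given $S=E^TE$ and the inputs, the law of $E$ is invariant under $E\mapsto OE$. The assumptions imply $d+1\le\eta N/10$. So Lemma 2 applies for $0<s\le2\lambda$, with $\theta\ge1-5\eta$. It gives
$$\mathbb E'e^{-sX_K(g)}\le\mathbb E'\det\big(I+(1-5\eta)(S+K)^{-1}A^TA\big)^{-s}\le1.\tag{8}$$
In particular $\mathbb E'\mathcal I(0)\le1$ by the Cauchy–Schwarz inequality, so (5) is well defined.

Now take $K=0$ and $s=2\lambda$. On $\mathcal A$ we have $S^{-1}\succeq e^{-\tau/2}I$. Clipping the errors can only decrease $A^TA$. After clipping, Lemma 3 applies with $\kappa\ge1-3\eta/2$. Put $\alpha=1-7\eta$, which is at most $(1-5\eta)(1-3\eta/2)e^{-\tau/2}$. We obtain
$$\mathbb E'e^{-2\lambda X_0(g)}\le e^{-2\lambda\alpha\ell_M(g)}\quad\text{on }\mathcal A.\tag{9}$$
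Choose $f=\lambda\alpha\,\ell_M(g)+h\mathbf 1_{G^c}(\Gamma)$. The measure $\rho_\Gamma(dg)\Pi_S(d\Gamma)$ is fixed under $\mathbb E'$. Apply Fubini's theorem and the Cauchy–Schwarz inequality, then use (9), and (8) with $s=2\nu$. On $\mathcal A$ this gives $\mathbb E'\mathcal I(f)\le1+e^h\Pi_S(G^c)$. Hence
$$\mathbb E'\log\mathcal I(f)\le4e^{-h}.\tag{10}$$

*Lower bound for $\mathcal I(0)$.* Let $\Sigma=\mathbb E\,A^TA$. By symmetry, $\mathbb E'\Gamma_N(g)=S+\Sigma$. Concavity of $\log\det$ gives, on $\mathcal A$,
$$\mathbb E'X_K(g)\le\log\det\big(I+(S+K)^{-1}\Sigma\big)\le e^{\tau/2}\ell(g).$$
Let $\rho'_\Gamma\propto e^{-\lambda\ell}\rho_\Gamma$, and put
$$\psi(\Gamma)=-\log\int e^{-\lambda\ell}d\rho_\Gamma=\lambda\int\ell\,d\rho'_\Gamma+\mathrm{KL}(\rho'_\Gamma\|\rho_\Gamma).$$
Restrict the integral $\mathcal I(0)$ to $G$, and change $\rho_\Gamma$ to $\rho'_\Gamma$. Jensen's inequality gives
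$$-\log\mathcal I(0)\le-\log\Pi_S(G)+\int\Big[\int(\lambda X_0+\nu X_\Gamma)\,d\rho'_\Gamma+\mathrm{KL}(\rho'_\Gamma\|\rho_\Gamma)\Big]\Pi_S(d\Gamma\mid G).$$
Since $\nu\le\eta\lambda$, we get on $\mathcal A$
$$\mathbb E'[-\log\mathcal I(0)]\le Ce^{-2h}+(1+\eta)e^{\tau/2}\int\psi(\Gamma)\,\Pi_S(d\Gamma\mid G).\tag{11}$$

*End of the proof.* The function $\psi$ depends only on the training sample, which is independent of $S$. Also $\mathbb E\psi(\Gamma)\le\lambda R_{\tau,\lambda}$ for $\Gamma\in G$. So (7), (10) and (11) give
$$\lambda\alpha\,\mathbb E[\ell_M(\hat g)\mathbf 1_{\mathcal A}]+h\,\mathbb P(\hat\Gamma\notin G,\ \mathcal A)\le(1+\eta)e^{\tau/2}\lambda R_{\tau,\lambda}+Ce^{-h}.$$
Outside $\mathcal A$ we use $\ell_M\le M$. Since $N\ge M\nu$, (6) gives $M\,\mathbb P(\mathcal A^c)\le2Me^{-2hM}\le2e^{-h}$. Both claims follow, because $\lambda\ge1$ and $\lambda/h\le C/(\eta\tau^2)$. ∎

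### 3.3 Non-Gaussian noise and two-step estimation

**Theorem 2.** *Assume (H), and take $\lambda=0$ and $\nu=\lfloor\sqrt N\rfloor$ in (5). For each $\tau\in(0,1]$, as $N\to\infty$,*
$$\mathbb P\big(\delta(\hat\Gamma,\Gamma_0)>\tau\big)\le CR_\tau/\tau^2+o(1).$$
*The term $o(1)$ is uniform over all learners and all $P$, $F$ and $B$.*

**Proof.** We may assume $B=I$. Repeat the previous proof with $S$ replaced by $I$, with $f=h\mathbf 1_{G^c}$, and with $\mathbb E'$ the expectation given the training sample.

Lemma 4, applied conditionally on the inputs, gives $\mathbb E'e^{-\nu X_\Gamma}\le e^{\nu\omega_N}$. Hence $\mathbb E'\log\mathcal I(f)\le\nu\omega_N+4e^{-h}$.

Concavity gives $\mathbb E'X_\Gamma(g)\le\ell(g)$. Taking $\rho'_\Gamma=\rho_\Gamma$, we get $\mathbb E[-\log\mathcal I(0)]\le Ce^{-2h}+\nu R_\tau$.

It remains to insert these bounds in (7) and to divide by $h=\tau^2\nu/6400$. ∎

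The next statement transfers limit laws, so it involves neither clipping nor a particular loss.

**Corollary 1.** *Consider a sequence of problems indexed by the sample size $n$, in which $P$, $F$ and $\Gamma_0$ may vary. Assume either Gaussian noise with $d=o(n)$, or (H). Suppose that a learner trained on $o(n)$ observations has $R_\tau\to0$ for some fixed $\tau>0$. Then $o(n)$ observations give an estimate $\hat\Gamma$ with $\delta(\hat\Gamma,\Gamma_0)\to0$ in probability.*

*Let $T_n(\Gamma)$ be a measurable function of $\Gamma$ and of the remaining observations. Suppose that it has the same limit law along every deterministic sequence of matrices whose distance to $\Gamma_0$ tends to $0$. Then $T_n(\hat\Gamma)$ has this limit law.*

**Proof.** Take $N=\lceil\sqrt{nd}\rceil$. Apply Theorem 1 with $\eta=1/20$ and $M=1$, or Theorem 2, for every small fixed $\tau$. The rule (5) does not depend on $\tau$, so $\hat\Gamma$ is consistent.

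Choose $\tau_n\to0$ such that $\mathbb P(\delta(\hat\Gamma,\Gamma_0)>\tau_n)\to0$. For bounded continuous $\varphi$, the assumption implies that $\mathbb E\varphi(T_n(\Gamma))$ converges uniformly over $\delta(\Gamma,\Gamma_0)\le\tau_n$. Conditioning on $\hat\Gamma$ gives the second claim. ∎

## 4 Comparison with the minimax risk for known covariance

### 4.1 From exact to approximate knowledge

A minimax estimator for $\Gamma$ may fail when the true covariance is only close to $\Gamma$. So it cannot be used directly in Theorem 1. The next lemma provides a substitute. Its proof combines Maurey's device of averaging $k$ random functions with a Gaussian integration by parts of the kind used in [8].

**Lemma 6.** *Let $\Gamma\succ0$, $\zeta\in(0,1)$ and $\lambda>0$, and let $k\ge1$ be an integer. There is a probability $\rho$ on $H$, depending measurably on $n+1$ observations, with the following property. For all $F\in\mathcal F$ and all Gaussian noises with $(1-\zeta)\Gamma\preceq\Gamma_0\preceq\Gamma$,*
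$$J_{F,\Gamma_0}(\rho):=\mathbb E_{F,\Gamma_0}\Big[-\frac1\lambda\log\int e^{-\lambda\|g-F\|_\Gamma^2}\rho(dg)\Big]\le\Big(1+\frac1k+\frac{k\zeta(n+1)}\lambda\Big)r_n(\Gamma).$$

**Proof.** We may assume $\Gamma=I$ and $r=r_n(I)<\infty$. Let $b$ denote the right side.

*A bound for each finite prior.* Draw $(F,\Gamma_0)$ from a prior with finite support, and let $\pi$ be the law of $F$. Stack the responses in a vector $y\in\mathbb R^{(n+1)d}$, and the values of a function $f$ at the inputs in a vector $f(z)$. Put
$$\Lambda(y)=\log\sum_f\pi(f)e^{\langle f(z),y\rangle-|f(z)|^2/2},\qquad Q_y(f)=\pi(f)e^{\langle f(z),y\rangle-|f(z)|^2/2-\Lambda(y)}.$$
The function $\Lambda$ is convex. Its gradient and its Hessian are the mean and the covariance of $f(z)$ under $Q_y$. Let $\rho$ be the law of the average $\bar f$ of $k$ independent draws from $Q_y$.

For the analysis only, put $y'=y+w$. Given all the other variables, the $n+1$ blocks of $w$ are independent with law $\mathcal N(0,I-\Gamma_0)$. The noise in $y'$ is standard Gaussian and independent of $F$ and of the inputs. Thus $Q_{y'}$ is the exact posterior law of $F$ given $(z,y')$. A change of measure and Jensen's inequality give
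$$-\frac1\lambda\log\int e^{-\lambda\|g-F\|^2}\rho(dg)\le\int\|\bar f-F\|^2dQ_{y'}^{\otimes k}+\frac k\lambda\mathrm{KL}(Q_{y'}\|Q_y).\tag{12}$$
Given $(z,y')$, the function $F$ is one more independent draw from $Q_{y'}$. So the first term has expectation $1+1/k$ times the Bayes risk, which is at most $(1+1/k)r$.

For the second term, we have
$$\mathrm{KL}(Q_{y'}\|Q_y)=\langle\nabla\Lambda(y'),w\rangle-\Lambda(y')+\Lambda(y).$$
All terms are integrable, since $\pi$ has finite support in $H$. Convexity gives $\mathbb E\Lambda(y')\ge\mathbb E\Lambda(y)$. The conditional covariance of $w$ is at most $\zeta I$, so integration by parts in $w$ gives
$$\mathbb E\,\mathrm{KL}(Q_{y'}\|Q_y)\le\zeta\,\mathbb E\operatorname{tr}\nabla^2\Lambda(y')=\zeta\sum_{t=1}^{n+1}\mathbb E\big|F(Z_t)-\mathbb E[F(Z_t)\mid z,y']\big|^2 .$$
Term $t$ can only increase if we discard the response $y'_t$. It then becomes the Bayes risk for $n$ observations, which is at most $r$. Hence the prior mean of $J_{F,\Gamma_0}(\rho)$ is at most $b$.

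*One rule for all parameters.* We use the compactness argument of decision theory [11]. Through an orthonormal basis, embed $H$ in the compact metric space $\bar H$ of sequences with entries in $[-\infty,\infty]$. The function $g\mapsto e^{-\lambda\sum_i(g_i-F_i)^2}$ is upper semicontinuous on $\bar H$ and vanishes outside $H$.

All the laws of the sample are equivalent to one probability $\mathsf m$. Consider the Markov kernels from the sample space to $\bar H$, up to $\mathsf m$-null sets. They form a compact convex set for the topology generated by the maps $\rho\mapsto\int\varphi\,(\int\chi\,d\rho)\,d\mathsf m$, with $\varphi\in L^1(\mathsf m)$ and $\chi\in C(\bar H)$ [16].

On $[0,1]$ we have $-\log x=\sup_{u\ge1}(1+\log u-ux)$. Therefore
$$\lambda J_{F,\Gamma_0}(\rho)=\sup_u\ \mathbb E_{F,\Gamma_0}\Big[1+\log u-u\int e^{-\lambda\|g-F\|^2}\rho(dg)\Big],$$
where $u\ge1$ ranges over the bounded measurable functions of the sample. This shows that $J_{F,\Gamma_0}$ is convex and lower semicontinuous.

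Take $b'>b$ and finitely many parameters, with risks $J_1,\dots,J_p$. Consider the set of $x\in\mathbb R^p$ such that, for some $\rho$, $x_i\ge J_i(\rho)$ for all $i$. This set is convex. For each probability vector $\varpi$, the first part gives a point $x$ of the set with $\langle\varpi,x\rangle\le b$. Indeed, the rule built there takes values in a finite subset of $H$, so all its risks are finite. By the separation theorem, the set meets $(-\infty,b')^p$.

The closed sets $\{J_{F,\Gamma_0}\le b'\}$, $b'>b$, thus have the finite intersection property. By compactness they have a common element $\rho$. Moving its mass outside $H$ to the zero function does not increase any risk. ∎

### 4.2 The main theorem

**Theorem 3.** *Let $P$ be any input law and $\mathcal F$ any non-empty subset of $L^2(P;\mathbb R^d)$. Let $0<\eta\le1/20$, $M\ge1$ and $n\ge CM^3\eta^{-11}d$. There is a randomized estimator $\hat g$, based on at most $(1+\eta)n$ observations and not depending on $\Gamma_0$, such that for all $F\in\mathcal F$ and all Gaussian noises with covariance $\Gamma_0\succ0$,*
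$$\mathbb E\,\ell_M(\hat g)\le(1+C\eta)\,r_n\big((1+\eta)\Gamma_0\big)+C\exp(-c\,\eta^{11}n/M^3).$$
*The estimator may depend on $\mathcal F$, $P$, $\eta$ and $M$.*

**Proof.** We use $n+1$ observations for training and $N=\lfloor\eta n\rfloor-1\ge\eta n/2$ for validation. Take $\lambda$ and $\nu$ as in Theorem 1, and put
$$\tau=\eta^4/M,\qquad\zeta=3\tau,\qquad k=\lceil1/\eta\rceil.$$
Then $\tau^2\nu\ge\eta^{11}n/(4M^3)$, so Theorem 1 applies. Also $1/k+k\zeta(n+1)/\lambda\le25\eta$.

Fix a dense sequence of positive definite matrices. For $\Gamma\succ0$, let $\Gamma^+$ be the first of them with $e^\tau\Gamma\prec\Gamma^+\prec e^{2\tau}\Gamma$. Let $\rho_\Gamma$ be the rule given by Lemma 6 for $\Gamma^+$. Only countably many rules are involved, so this defines a measurable learner.

Suppose that $\delta(\Gamma,\Gamma_0)\le\tau$. Then
$$\Gamma_0\preceq\Gamma^+\preceq e^{3\tau}\Gamma_0\preceq(1+\eta)\Gamma_0 .$$
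So $(1-\zeta)\Gamma^+\preceq\Gamma_0\preceq\Gamma^+$, and $\ell(g)\le e^{3\tau}\|g-F\|^2_{\Gamma^+}$. For $u\ge1$, Jensen's inequality gives $-\log\int e^{-uX}d\rho\le-u\log\int e^{-X}d\rho$. With Lemma 6 we obtain
$$\mathbb E\Big[-\frac1\lambda\log\int e^{-\lambda\ell}d\rho_\Gamma\Big]\le e^{3\tau}(1+25\eta)\,r_n(\Gamma^+).$$
Finally, data with covariance $\Gamma^+$ can be turned into data with covariance $(1+\eta)\Gamma_0$ by adding Gaussian noise. Since $\|\cdot\|^2_{\Gamma^+}\le(1+\eta)\|\cdot\|^2_{(1+\eta)\Gamma_0}$, this gives $r_n(\Gamma^+)\le(1+\eta)\,r_n((1+\eta)\Gamma_0)$.

Hence $R_{\tau,\lambda}\le(1+C\eta)\,r_n((1+\eta)\Gamma_0)$, and Theorem 1 concludes the proof. ∎

If $d=o(n)$, we can let $\eta\to0$ and $M\to\infty$ so slowly that $\eta^{11}/M^3\ge\max(Cd/n,n^{-1/2})$. The leading constant then tends to $1$, and the remainder is at most $Ce^{-c\sqrt n}$. Since $\ell_M\le M$, the theorem is informative only when the minimax risk is below $M$.

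### 4.3 Two restrictions that cannot be removed

Part (i) below is the classical loss factor for estimated control variates [10], adapted to our loss.

**Proposition 1.**

*(i) Let $d/n\to\gamma\in(0,1)$. There is a one-parameter Gaussian model with $r_n(\Gamma)\le1/n$ for all $\Gamma$, in which every estimator based on $n'\sim n$ observations satisfies*
$$\liminf_n\ n\sup_{F,\Gamma_0}\mathbb E\,\ell_1(\hat g)\ge\frac1{1-\gamma}.$$

*(ii) Let $d=1$. For $n$ large, there is a Gaussian model with $r_n(\sigma^2)\le Cn^{-1/3}$ for all $\sigma^2\in[1,4]$, in which every estimator based on $2n$ observations satisfies*
$$\sup_{F,\ \sigma^2\in[1,2]}\mathbb E\,\ell(\hat g)\ge1/20 .$$

**Proof.** (i) Let $P$ be a point mass and $\mathcal F=\{we_1:w\in\mathbb R\}$. The GLS estimator has risk $1/n$. Consider noises $\varepsilon=(b^Tx+e,\,x)$, where $x\sim\mathcal N(0,I_{d-1})$ and $e\sim\mathcal N(0,1)$ are independent and $b$ is unknown. The vector $x$ is observed. For $g=(g_1,u)$,
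$$\ell_1(g)=\log\Big(1+\min\big\{1,\ (w+b^Tu-g_1)^2+|u|^2\big\}\Big).$$
Give $(w,b)$ an isotropic Gaussian prior whose variance tends to infinity. The posterior law of $w+b^Tu$ is Gaussian. Its variance tends, uniformly for $|u|\le1$, to
$$v(u)=1/n'+(u-\bar x)^TW^{-1}(u-\bar x),\qquad W=\sum_t(x_t-\bar x)(x_t-\bar x)^T.$$
The posterior risk is smallest when $g_1$ is the posterior mean.

The variable $n'\bar x^TW^{-1}\bar x$ is a ratio $\chi^2_{d-1}/\chi^2_{n'-d+1}$, and $\|W^{-1}\|=O_P(1/n)$. So $nv(u)\to1/(1-\gamma)$ in probability, uniformly for $|u|\le n^{-1/4}$. For larger $u$, we have $n\ell_1(g)\ge n\log(1+n^{-1/2})\to\infty$. Fatou's lemma gives the claim.

(ii) Let $P$ be uniform on $[0,1]$, and put $A=[0,n^{-2}]$ and $v=n^{-1/3}$. The class contains $0$ and all functions $n\mathbf 1_A+\sqrt v\,s$ such that $s=0$ on $A$, $\frac12\le\mathbb Es^2\le2$ and $\mathbb Es^4\le4$.

If $\sigma^2$ is known, return $n\mathbf 1_A$ when $n^{-1}\sum Y_t^2>\sigma^2+v/4$, and return $0$ otherwise. With probability at least $1-1/n$, no input lies in $A$. Given this event, Chebyshev's inequality bounds the probability of a wrong decision by $C/(nv^2)$. The squared error is at most $2v$ after a right decision and at most $3$ otherwise. Hence $r_n(\sigma^2)\le Cn^{-1/3}$.

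For the lower bound we compare two situations. In the first, $F=0$ and $\sigma^2=1+v$. In the second, $\sigma^2=1$ and $s$ takes independent standard Gaussian values on $J$ equal cells of $A^c$. As $J\to\infty$, this $s$ is admissible with probability tending to one.

When the inputs avoid $A$ and lie in distinct cells, the responses have the same law in both situations. So the two laws of the sample are within $2/n+o(1)$ in total variation, as $J\to\infty$. Since $\|n\mathbf 1_A\|_{L^2(P)}=1$, every $g$ has loss at least $\log(9/8)$ in one of the two situations, from its error on $A$ alone. The largest risk is therefore at least $\frac12(1-2/n)\log(9/8)$, which exceeds $1/20$ for $n$ large. ∎

## 5 Conclusion

The efficiency of the log-determinant approach does not depend on a regular parametrization. For Gaussian noise and $d=o(n)$, a vanishing fraction of the sample replaces knowledge of the covariance in any regression model, in the sense of Theorem 3. This includes MLP classes of any depth, with redundant units or with more weights than observations, and it includes arbitrarily ill-conditioned noise.

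Three questions remain open.

- Theorem 3 compares $\ell_M$ with an unclipped quadratic benchmark. Clipping is necessary, but we do not know whether $\ell_M$ can be replaced by the clipped quadratic error $x$ of (1).
- For non-Gaussian noise, we treated only the estimation of $\Gamma_0$, and only for fixed $d$.
- The rule (5) is explicit, but we give no fast algorithm to sample from it.
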